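# DPoS-R: A Short Proof of a Corrected Optimality Theorem for Online Slicing with Small Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posted prices allow a network operator to rent several resources to tenants who arrive one at a time. Zhao et al. state that, under linear costs, their posted-price algorithm DPoS has the optimal competitive ratio, an explicit number $\alpha$. This cannot be proved as stated: it needs small demands, and with two or more resources it can fail even then. We give short, self-contained proofs of corrected statements in the limit of small demands. With one resource, the original statement holds. With several, DPoS meets the bound $\alpha$ on runs in which every resource reaches the end of its flat price segment. A variant, DPoS-R, meets $\alpha$ whenever the tenants' values net of cost satisfy a margin condition. No online algorithm does better under that condition, provided the lower bounds on value density are close together and the upper bounds are large enough. The proofs use no convex conjugates and no differential equations.

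## 1 Introduction

In network slicing, a mobile virtual network operator (MVNO) rents bundles of computation, storage and bandwidth to tenants. Tenants arrive over time and keep their valuations private, so the MVNO must price its capacity without knowing who will ask for it next.

Zhao et al. [1] proposed the algorithm DPoS for this task, extending the single-resource mechanism of Tan et al. [2]. Suppose resource $c$ has unit cost $q_c$, and a tenant's value per unit of $c$ lies in $[\underline p_c,\overline p_c]$. The main theorem [1, Theorem 2] states that the competitive ratio of DPoS equals

$$
\alpha=\max_c\left(1+\ln\frac{\sum_{c'}(\overline p_{c'}-q_{c'})}{\underline p_c-q_c}\right)
$$

and that no online algorithm has a smaller one. The argument goes through a Lagrangian dual, convex conjugates, incremental primal-dual inequalities and a boundary value problem.

That argument uses three assumptions that the theorem does not state. Demands are treated as infinitesimal, the early tenants all accept the opening prices, and all resources leave the flat part of their price curves at the same moment. It also contains no lower bound against arbitrary algorithms. These gaps cannot be filled: **the theorem is false at its stated strength, so we prove corrected versions of it.**

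Our results are the following. The first three concern the limit of small demands.

- **DPoS unchanged.** We bound its welfare for any number of resources. The bound gives the ratio $\alpha$ if every resource eventually reaches the end of its flat segment, which is weaker than what the argument in [1] assumes. For one resource we obtain the whole theorem, including optimality among randomized algorithms.
- **A repair.** We add a fixed-price reserve to exponential prices. The resulting algorithm, DPoS-R, has ratio at most $\alpha$ under a margin condition on net values. The condition holds whenever all tenants can afford the opening prices of DPoS.
- **Optimality.** Under explicit inequalities on the parameters (Definition 2), $\alpha$ is exactly the optimal ratio on instances with that margin. We also find the optimal ratio with no margin condition in some setups. For $C$ identical resources with $\underline p>Cq$ and $\overline p\ge2\underline p$, it is $1+\ln\frac{C(\overline p-q)}{\underline p-Cq}$, which exceeds $\alpha$ when $C\ge2$.
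- **Counterexamples.** DPoS can have infinite ratio. Its ratio can be at least $C\alpha$ even if all tenants can afford its opening prices. In another setup, first-come-first-served has a ratio below $\alpha$.

For one resource, the result is the online knapsack theorem of Zhou, Chakrabarty and Lukose [3], and our proof is a compact form of the known argument. The new idea is the reserve, which makes the proof for several resources as short as the proof for one.

Sec. 2 fixes the model, and Sec. 3 describes the two algorithms. Sec. 4 contains the proofs and Sec. 5 the counterexamples. Earlier work is discussed in Sec. 6, and Sec. 7 records what remains open.

## 2 Problem Formulation

The resources form a set $\mathcal C=\{1,\dots,C\}$, and each has capacity $1$. Renting out $y$ units of resource $c$ costs $q_cy$. The *setup* consists of numbers $0<q_c<\underline p_c\le\overline p_c$, known in advance. We call the resources *identical* if these numbers do not depend on $c$, and then omit the index.

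Tenant $n$ has a nonzero demand vector $d_n=(d_n^c)_{c\in\mathcal C}\ge0$ and a value $v_n$. As in [1], an *instance* is a finite sequence of tenants satisfying

$$
\underline p_c\le v_n/d_n^c\le\overline p_c\qquad\text{whenever }d_n^c>0. \tag{1}
$$

We measure values and prices net of cost, with the notation of Table 1.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $u_n=v_n-\sum_cq_cd_n^c$ | Net value of tenant $n$ |
| $\lVert d_n\rVert=\max_cd_n^c$ | Largest demand of tenant $n$ |
| $L_c=\underline p_c-q_c$, $\;U_c=\overline p_c-q_c$ | Density bounds less unit cost |
| $L=\min_cL_c$, $\;U=\sum_cU_c$, $\;Q=\sum_cq_c$ | Aggregates |
| $\gamma(m)=1+\ln(U/m)$ | Target ratio; $\alpha=\gamma(L)$ |
| $w_c=1/\gamma(L_c)$ | Threshold of DPoS; $1/\alpha\le w_c\le1$ |

From (1),

$$
u_n\le U_cd_n^c\qquad\text{whenever }d_n^c>0. \tag{2}
$$

The social welfare of a set of tenants is the sum of their net values. Let $\Theta_{\rm off}$ be the largest welfare of a set that fits within the capacities. An online algorithm serves or rejects each tenant on arrival, irrevocably and within the capacities. It does not know how many tenants will come. Its welfare is $\Theta_{\rm on}$.

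An instance is *$\varepsilon$-small* if $\|d_n\|\le\varepsilon$ for all $n$.

**Definition 1.** An algorithm is *$\kappa$-competitive* on a class of instances if $\Theta_{\rm off}\le\kappa\,\mathbb E[\Theta_{\rm on}]$ on each of them. Its *ratio* is the infimum of such $\kappa$. The *optimal ratio* is the infimum over all online algorithms, including randomized ones. A ratio *for small demands* is the limit, as $\varepsilon\to0$, of the ratio on the $\varepsilon$-small instances of the class. Algorithms may depend on $\varepsilon$.

Let $0<m\le L$. An instance has *margin $m$* if

$$
u_n\ge m\|d_n\|\qquad\text{for all }n. \tag{3}
$$

There are two natural sources of a margin.

- Suppose every tenant can afford the opening prices of DPoS, meaning $v_n\ge\sum_c\underline p_cd_n^c$. Then $u_n\ge\sum_cL_cd_n^c$, so the instance has margin $L$. For $C=1$ this is automatic.
- Suppose $\sigma=\sum_cq_c/\underline p_c<1$. By (1), $d_n^c\le v_n/\underline p_c$, so $u_n\ge(1-\sigma)v_n$. Hence every instance has margin $(1-\sigma)\min_c\underline p_c$. If all $\underline p_c$ equal $\underline p$, this margin is $\underline p-Q$.

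## 3 Algorithm Design

### 3.1 Utility and Revenue

Both algorithms quote tenant $n$ a *net price* $\pi_n\ge0$. If served, the tenant pays $\pi_n$ plus the cost $\sum_cq_cd_n^c$. It accepts the quote exactly when $u_n\ge\pi_n$. Its utility is $\psi_n=u_n-\pi_n$ if it is served, and $\psi_n=0$ otherwise. Write $\Psi=\sum_n\psi_n$, and let $R$ be the sum of the net prices paid. Then

$$
\Theta_{\rm on}=\Psi+R. \tag{4}
$$

A vector $\lambda\in\mathbb R_{\ge0}^C$ *covers* tenant $n$ if $u_n\le\psi_n+\lambda\cdot d_n$. A tenant quoted at most $\lambda\cdot d_n$ is covered if it is served, and also if it declines. The following bound is standard [4], [5].

**Proposition 1.** *If $\lambda$ covers every tenant, then $\Theta_{\rm off}\le\Psi+\sum_c\lambda_c$.*

*Proof.* Sum $u_n\le\psi_n+\lambda\cdot d_n$ over an optimal set. All utilities are nonnegative, and the set uses at most one unit of each resource. ∎

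By (4), it remains to find covering prices whose sum is bounded by a multiple of $R$.

### 3.2 The DPoS Algorithm

For $y\ge0$, define

$$
g_c(y)=L_c\max\{1,\;e^{y/w_c-1}\}.
$$

On $[0,1]$, the pricing function of [1] is $q_c+g_c$. Thus, when $y_c$ units of each resource $c$ have been rented, DPoS quotes $\pi_n=\sum_cg_c(y_c)d_n^c$. It serves the tenant if the tenant accepts and its demand fits.

The tenant pseudocode in [1] tests whether a quantity of the form $\max\{\cdot,0\}$ is negative. We read this as a test on the utility itself, with acceptance at zero utility as in [2].

The function $g_c$ is nondecreasing, and direct calculation gives

$$
g_c(1)=U,\qquad g_c(y+\varepsilon)\le e^{\alpha\varepsilon}g_c(y),\qquad \int_0^yg_c=w_cg_c(y)\ \text{ for }y\ge w_c. \tag{5}
$$

The last identity shows the purpose of the flat segment: its revenue $w_cL_c$ pays for the opening price $L_c$ in Proposition 1. With several resources, one may remain unused because another has become expensive. Nothing then pays for the opening price of the unused resource.

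### 3.3 The DPoS-R Algorithm

We replace the $C$ flat segments by one reserve, whose revenue pays for all opening prices together.

> **Algorithm DPoS-R**
>
> **Input:** the setup, $m\in(0,L]$ and $\varepsilon\in(0,\tfrac12)$.
>
> Set $\beta=\gamma(m)/(1-2\varepsilon)$, $\;r=0$, and $\lambda_c=mU_c/U$ for each $c$. When tenant $n$ arrives:
>
> 1. Offer the *spot price* $\lambda\cdot d_n$. If $r<1/\beta$, also offer the *reserve price* $m\|d_n\|$.
> 2. Let $\pi_n$ be the cheapest offer, with ties going to the reserve. Serve the tenant if $u_n\ge\pi_n$.
> 3. After a spot sale, multiply each $\lambda_c$ by $e^{\beta d_n^c}$. After a reserve sale, add $\|d_n\|$ to $r$.

Given $m$, a tenant can compute its own quote from $\lambda$ and one bit that says whether the reserve is open. As in DPoS, values are never transmitted and each arrival takes $O(C)$ operations. For $C=1$ and $m=L$, the reserve is sold first, and the price curve tends to that of DPoS as $\varepsilon\to0$.

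## 4 Theoretical Analysis

We first prove the two upper bounds, then a lower bound, and finally combine them.

**Theorem 1.** *Let $0<\varepsilon<1/\alpha$ and $\kappa=\alpha e^{\alpha\varepsilon}/(1-\alpha\varepsilon)$. Run DPoS on an $\varepsilon$-small instance, and let $y_c$ be the final amount of resource $c$ rented. Then*

$$
\Theta_{\rm off}\le\kappa\,\Theta_{\rm on}+\sum_{c:\;y_c+\varepsilon<w_c}L_c. \tag{6}
$$

*In particular, $\Theta_{\rm off}\le\kappa\,\Theta_{\rm on}$ if $y_c\ge w_c$ for all $c$. If $C=1$, this last inequality holds on every $\varepsilon$-small instance.*

*Proof.* Put $\lambda_c=g_c(y_c+\varepsilon)$. Every quote is at most $\lambda\cdot d_n$, so the tenants who are served or decline are covered. A tenant who does not fit has $d_n^c>0$ and $y_c+\varepsilon>1$ for some $c$. Then $\lambda_c\ge U\ge U_c$, and the tenant is covered by (2).

The net revenue $R_c$ from resource $c$ is a left Riemann sum of $g_c$ on $[0,y_c]$ with steps at most $\varepsilon$. If $y_c+\varepsilon\ge w_c$, then (5) gives

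$$
e^{\alpha\varepsilon}R_c\ \ge\ \int_0^{y_c}g_c\ \ge\ \int_0^{y_c+\varepsilon}g_c-\varepsilon\lambda_c\ =\ (w_c-\varepsilon)\lambda_c .
$$

Since $w_c\ge1/\alpha$, this yields $\lambda_c\le\kappa R_c$. For the other resources, $\lambda_c=L_c$. As $\kappa\ge1$, Proposition 1 and (4) give (6).

If $C=1$ and $y_1+\varepsilon<w_1$, every tenant fitted and faced the opening price. All were therefore served, and $\Theta_{\rm on}=\Theta_{\rm off}$. ∎

The reserve removes the extra sum in (6).

**Theorem 2.** *Let $0<m\le L$, $0<\varepsilon<\tfrac12$ and $\beta=\gamma(m)/(1-2\varepsilon)$. On $\varepsilon$-small instances with margin $m$, DPoS-R respects the capacities and is $\beta e^{\beta\varepsilon}$-competitive. Hence its ratio for small demands on instances with margin $m$ is at most $\gamma(m)$, which is $\alpha$ when $m=L$.*

*Proof.* Let $z_c$ be the amount of resource $c$ sold at spot prices, so that $\lambda_c=(mU_c/U)e^{\beta z_c}$. Just before a spot sale involving $c$, we have $\lambda_cd_n^c\le u_n\le U_cd_n^c$, and so $\beta z_c\le\ln(U/m)$. Spot sales therefore use at most $\ln(U/m)/\beta+\varepsilon$ of each resource. Reserve sales use at most $r\le1/\beta+\varepsilon$. The total is at most $\gamma(m)/\beta+2\varepsilon=1$.

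If the reserve never closes, then by (3) every tenant is served and has positive net value. In that case $\Theta_{\rm on}=\Theta_{\rm off}$.

Otherwise the reserve has earned $R_{\rm res}=mr\ge m/\beta$. Put $\kappa=\beta e^{\beta\varepsilon}$. The sum $\sum_c\lambda_c$ starts at $m$. Since $e^x-1\le xe^x$, a spot sale raises it by

$$
\sum_c\lambda_c\big(e^{\beta d_n^c}-1\big)\le\kappa\,\lambda\cdot d_n=\kappa\,\pi_n .
$$

The final prices thus satisfy

$$
\sum_c\lambda_c\ \le\ m+\kappa(R-R_{\rm res})\ \le\ \kappa R .
$$

Prices never fall, and every tenant is either served or declines. So the final $\lambda$ covers all tenants, and Proposition 1 gives $\Theta_{\rm off}\le\Psi+\kappa R\le\kappa\,\Theta_{\rm on}$. ∎

A matching lower bound requires (1) to allow a large enough range of tenants. Example 4 below shows that some condition on the setup is necessary.

**Definition 2.** Let $0<m\le L$. The setup is *wide for $m$* if $\max_c\underline p_c\le Q+m$ and at least one of the following holds:

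- (i) $\min_c\overline p_c\ge Q+\rho^*U$, where $\rho^*=\max_cL_c/U_c$;
- (ii) the resources are identical and $\overline p\ge2(Q+m)$.

For identical resources, (i) says that $\overline p\ge C\underline p$. Every setup with $C=1$ is wide for $L$.

The next proof applies the classical adversary with rising values [3], [8] to a weighted average of the capacity constraints.

**Proposition 2.** *Suppose the setup is wide for $m$. For every $\varepsilon>0$, every randomized online algorithm has ratio at least $\gamma(m)$ on the $\varepsilon$-small instances with margin $m$.*

*Proof.* Fix $\rho\in[m/U,1]$. Consider a tenant who demands $\delta$ of each resource in a nonempty set $S$, and nothing else, and whose net value is $\rho\sum_cU_cd^c$. This tenant satisfies (3) and (1) exactly when

$$
\rho\sum_{c\in S}U_c\ge m,\qquad \max_{c\in S}\underline p_c\ \le\ \sum_{c\in S}(q_c+\rho U_c)\ \le\ \min_{c\in S}\overline p_c . \tag{7}
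$$

We claim that, for some $k$, all sets of size $k$ satisfy (7). The two lower bounds in (7) hold for $S=\mathcal C$, because $\rho U\ge m$ and $\max_c\underline p_c\le Q+m$.

- Under (i), take $k=C$ if $\rho\le\rho^*$. Otherwise take $k=1$, since then $m\le L_c\le\rho U_c\le U_c$ for every $c$.
- Under (ii), take the least $k$ for which both lower bounds hold. If $k=1$, the upper bound follows from $\rho\le1$. If $k\ge2$, failure of either lower bound at $k-1$ gives $(k-1)(q+\rho U_1)<Q+m$. Hence $k(q+\rho U_1)<2(Q+m)\le\overline p$.

Take equally many such tenants for each set of size $k$. Choose their number and $\delta\le\varepsilon$ so that the total demand for every resource is exactly $1$. This *batch* has total net value $P=\rho U$, and each of its tenants satisfies

$$
\frac{u_n}{P}=\sum_c\frac{U_c}{U}\,d_n^c . \tag{8}
$$

So there is a batch for every $P\in[m,U]$.

Let $K\ge1$ be an integer and $t=(U/m)^{1/K}$. Present batches of values $P_j=mt^j$ for $j=0,\dots,K$. Let $A_j$ be the expected welfare of a $\kappa$-competitive algorithm after batch $j$, with $A_{-1}=0$. The instance could end after any batch, so $A_j\ge P_j/\kappa$.

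Sum (8) over the served tenants. By the capacity constraints, the right sides add up to at most $1$. Taking expectations,

$$
1\ \ge\ \sum_{j=0}^K\frac{A_j-A_{j-1}}{P_j}
=\frac{A_K}{P_K}+\Big(1-\frac1t\Big)\sum_{j=0}^{K-1}\frac{A_j}{P_j}
\ \ge\ \frac{1+K(1-1/t)}{\kappa}.
$$

As $K\to\infty$, we have $K(1-1/t)\to\ln(U/m)$. Hence $\kappa\ge\gamma(m)$. ∎

We can now state the corrected form of [1, Theorem 2].

**Theorem 3.** *For linear costs and small demands, the following hold.*

- *(a) If $C=1$, the ratio of DPoS is $\alpha$, and this is the optimal ratio.*
- *(b) For any $C$, if the setup is wide for $m\in(0,L]$, the optimal ratio on instances with margin $m$ is $\gamma(m)$, and DPoS-R attains it. For $m=L$, this ratio is $\alpha=\max_c1/w_c$.*
- *(c) Suppose all $\underline p_c$ equal $\underline p>Q$ and the setup is wide for $\underline p-Q$. Then the optimal ratio on all instances is*
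$$
1+\ln\frac{\sum_c(\overline p_c-q_c)}{\underline p-\sum_cq_c},
$$
*and DPoS-R attains it. This ratio exceeds $\alpha$ if $C\ge2$. For identical resources, the wideness hypothesis holds whenever $\overline p\ge2\underline p$.*

*Proof.* If $C=1$, every instance has margin $L$ and the setup is wide for $L$. So (a) follows from Theorem 1 and Proposition 2 as $\varepsilon\to0$. Part (b) follows in the same way from Theorem 2 and Proposition 2.

In (c), every instance has margin $m=\underline p-Q$ by Sec. 2, so (b) applies. If $C\ge2$, then $m<\underline p-\max_cq_c=L$, and so $\gamma(m)>\alpha$. The last assertion is condition (ii) of Definition 2. ∎

## 5 Counterexamples

The following examples show why the original statement must be changed. All of them satisfy the stated hypotheses of [1, Theorem 2].

**Example 1 (demands must be small).** Let $C=1$ and $0<\delta<1$. A tenant with demand $\delta$ and value $\underline p\delta$ is followed by one with demand $1$ and value $\underline p$. DPoS serves the first and has no room for the second, so $\Theta_{\rm off}/\Theta_{\rm on}=1/\delta$. This obstruction is classical [9].

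**Example 2 (DPoS may serve nobody).** Take $C\ge2$ identical resources with $\underline p>Cq$. A single tenant demands $\varepsilon$ of every resource and has value $\underline p\varepsilon$. It satisfies (1), and its net value $(\underline p-Cq)\varepsilon$ is positive. DPoS asks for a total payment of $C\underline p\varepsilon$, which the tenant declines.

The ratio of DPoS is therefore infinite, however small the demands are. If $\overline p\ge2\underline p$, Theorem 3(c) shows that no other algorithm attains $\alpha$ in this setup either.

**Example 3 (affordable opening prices are not enough).** Take $C\ge2$ identical resources with $\overline p\ge C\underline p$. Let $w=1/\alpha<1$, and let $\varepsilon=1/M$ for an integer $M$ with $w+\varepsilon\le1$.

First come $M$ tenants, each demanding $\varepsilon$ of resource $1$ alone, with value $\underline p\varepsilon$. DPoS serves them until $y_1\in(w,w+\varepsilon]$. The unit price $q+g_1(y_1)$ then exceeds $\underline p$. Next come $M$ tenants, each demanding $\varepsilon$ of every resource, with value $C\underline p\varepsilon$. All of them decline, although serving just them would give welfare $CL$. Hence

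$$
\frac{\Theta_{\rm off}}{\Theta_{\rm on}}\ \ge\ \frac{CL}{L(w+\varepsilon)}\ \longrightarrow\ C\alpha .
$$

Every tenant here can afford the opening prices, and the setup is wide for $L$. So, for small demands on instances with margin $L$, DPoS has ratio at least $C\alpha$, while DPoS-R has the optimal ratio $\alpha$. The example also makes (6) an equality in the limit.

**Example 4 ($\alpha$ is not always a lower bound).** Let $C=2$ and

$$
(q_1,\underline p_1,\overline p_1)=(1,4,8),\qquad(q_2,\underline p_2,\overline p_2)=10^4\cdot(1,4,8).
$$

Then $\alpha=1+\ln(70007/3)>11$. Also $\sigma=1/2$, so $u_n\ge v_n/2$ for every tenant.

On an $\varepsilon$-small instance, serve every tenant that fits, at net price zero. Put $\lambda_c=\overline p_c$ if the final amount rented satisfies $y_c>1-\varepsilon$, and $\lambda_c=0$ otherwise. This vector covers all tenants. Whenever $\lambda_c>0$,

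$$
\Theta_{\rm on}\ge\tfrac12\,\underline p_cy_c\ge\tfrac14(1-\varepsilon)\lambda_c .
$$

Proposition 1 now bounds the ratio by $1+8/(1-\varepsilon)$, which tends to $9<\alpha$.

## 6 Related Works

For one knapsack with small items and value densities in $[L,U]$, Zhou, Chakrabarty and Lukose [3] proved that $1+\ln(U/L)$ is the optimal ratio. Zhang, Li and Wu [10] studied the same price curve for cloud resources, including linear operating costs. Tan et al. [2] treated zero, linear and strictly convex costs together, under an explicit small-demand assumption. Theorem 3(a) belongs to this line of work. The adversary with rising values goes back to the one-way trading problem of El-Yaniv et al. [8].

Exponential prices for several resources go back to Awerbuch, Azar and Plotkin [6]. Bartal, Gonen and Nisan [7] used them in auctions, and Buchbinder and Naor [5] in online packing. The comparison between price growth and revenue in Theorem 2 comes from this literature. Proposition 1 is weak duality, written in the utility-plus-revenue form familiar from Feldman, Gravin and Lucier [4].

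For the multidimensional knapsack problem, the guarantee of [10] grows linearly with the number of resources, in keeping with Example 3. Yang et al. [11] obtained a logarithmic guarantee. Sun et al. [12] extended it to items that depart, and Amidu, Elbassioni and Gabor [13] gave primal-dual proofs of comparable bounds. These works measure value against total demand, rather than against each demand as in (1), and their logarithmic bounds are stated up to constant factors. Tröbst and Udwani [14] obtained the asymptotically tight ratio $(1+o(1))\ln k$ for fractional matching in $k$-uniform hypergraphs.

To our knowledge, the shared reserve of DPoS-R and the exact ratios in Theorem 3(b) and (c) for $C\ge2$ have not appeared before.

## 7 Concluding Remarks

For small demands, the optimality theorem for DPoS is true with one resource and can fail with several. Its formula $\alpha$ is still exactly optimal for setups that are wide for $L$ and instances with margin $L$. It is attained by replacing the separate flat segments with one reserve. If the reserve stays open, every tenant is served. If it closes, its revenue pays for the opening prices, and spot revenue pays for their growth.

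We have not determined the optimal ratio for setups that are not wide. Example 4 shows that it can be smaller than $\alpha$.
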